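# Scaling Laws for Conjugate Gradients in Finite Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic, the conjugate gradient method (CG) solves a system of dimension $n$ in $n$ steps. With rounding errors, Greenbaum's theory guarantees only that CG competes with polynomials that are small on tiny intervals around the eigenvalues. Musco, Musco and Sidford showed that, for condition number $\kappa$ and about $\log_2\kappa\cdot\ln(1/\eta)$ intervals of radius $\eta$, such a polynomial may need degree $\kappa^{1/5}$. They expected the right exponent to be $1/2$. We prove that it is $0.467\ldots$, and we find the exponent for every density of eigenvalues. This gives the worst-case complexity of CG in the standard model of floating-point arithmetic with unit roundoff $u$. When $\ln(n\kappa)\ll\ln(1/u)=\kappa^{o(1)}$, CG needs $\kappa^{c+o(1)}$ iterations, where
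$$c\tan(\pi c)=\frac{\pi n}{\ln\kappa\,\ln(1/u)}.$$
The proof builds on the logarithmic rescaling of spectrum and time that Kunstner and Bach used for gradient descent under Zipf's law.

## 1 Introduction

Two classical bounds describe CG [9]: it stops after $n$ steps, and it reduces the error by a constant factor every $O(\sqrt\kappa)$ steps. Rounding errors spare the second bound and destroy the first. Greenbaum [7] explained the loss by showing that a finite-precision run behaves as if each eigenvalue had been widened into a small cluster. Musco, Musco and Sidford [15] found that this widening is expensive. A spectrum with only $O(\log^2\kappa)$ clusters can force polynomials of degree $\kappa^{1/5}$. They left open the gap between $1/5$ and the Chebyshev exponent $1/2$, and stated their belief that $1/2$ is correct.

This paper closes the gap, and answers the question behind it: how many iterations can CG need, given the dimension, the condition number and the precision?

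The method comes from a study of language data. Kunstner and Bach [12] analyze gradient descent on a quadratic with eigenvalues $1/k$, $k\le d$. They normalize the loss, write $k=d^z$, and measure time as $t=d^\tau$. Zipf's law then puts equal loss on every scale $z$, each scale is either solved or untouched, and the relative loss tends to $1-\tau$. We apply the same rescaling to clustered spectra. Equal weight on every scale turns out to be the worst case here too. The new quantity is the speed at which the scales can be solved, which depends on the number of eigenvalues per scale and per bit of precision.

### 1.1 Contributions

1. We determine the exponent in the polynomial problem of [15], for all intervals of radius $\kappa^{-p}$ with $p>1$ and for narrower ones. At their number of eigenvalues the best uniform exponent is $0.467\ldots$. The exponent $1/2$ requires $n\gg\ln\kappa\,\ln(1/\eta)$.
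2. We deduce upper and lower bounds with the same exponent for floating-point CG itself. The upper bound holds for every spectrum and all rounding errors.
3. We compute the limiting loss curve for geometric spectra and for the Zipf spectrum of [12].

### 1.2 Overview of the results

For $\nu\ge0$, let $c(\nu)\in[0,\tfrac12)$ be the solution of
$$c\tan(\pi c)=\pi\nu. \tag{1}$$
It satisfies $c(\nu)\sim\sqrt\nu$ as $\nu\to0$, and $\frac12-c(\nu)\sim1/(2\pi^2\nu)$ as $\nu\to\infty$.

**Theorem 1.1 (Informal).** *Let $b=\ln(1/u)$, suppose that $\ln(n\kappa)\ll b=\kappa^{o(1)}$, and set $\nu=n/(b\ln\kappa)$. The worst-case number of iterations $t$ that CG needs to reach a fixed relative loss satisfies*
$$
\begin{aligned}
&\text{if }\nu\to0, && \ln t=(1+o(1))\sqrt{n\ln\kappa/b}+O(\ln b),\\
&\text{if }\nu\text{ is constant}, && t=\kappa^{c(\nu)+o(1)},\\
&\text{if }\nu\to\infty, && t=\kappa^{1/2+o(1)}.
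\end{aligned}
$$

The formal statement, Theorem 4.3, is non-asymptotic. It shows for example that when $\kappa=2^n$, CG is guaranteed to converge in $n^{O(1)}$ iterations if and only if it uses $\Omega(n^2/\log^2n)$ bits.

### 1.3 Related work

**Krylov methods in finite precision.** Greenbaum's theorem [7] rests on Paige's analysis of the Lanczos process [16], and experiments support its cluster model [8]. Chen [3] recently gave a short backward model by iterating Paige's augmentation [17]. We use his construction in Proposition 4.1. The precision needed to finish in exactly $n$ steps is asked for in [1, Problem 2.17] and studied in [21]. Our subject is the length of the run when the precision is lower.

**Potential theory and clustered spectra.** Green's functions are a standard tool for Krylov methods [2, 6]. Kelner et al. [11] use them for spectra made of a few bands. Their upper and lower bounds differ by a factor exponential in the number of bands, so they do not determine the exponent when that number grows with $\kappa$.

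**Stable polynomials.** The closest work is [15, Theorem 3], with which we compare in Corollary 3.3. As its authors note, a degree bound alone does not bound the running time of the algorithm. We connect the two by perturbing one search direction. Crowder and Wolfe [5] and Powell [18] showed that a wrong initial direction can leave CG with only linear convergence. We need a quantitative form of that effect.

**Borrowed techniques.** The comparison of unimodal sums with integrals on a logarithmic scale follows [12]. Our upper bound combines Moser's logarithmic test functions [14] with the cutoffs used for domains with many small holes [4, 20]. The cotangent in (3) is familiar from entire functions of small order [13]. The $2\times2$ matrix in Appendix C.2 is modeled on the Lax matrices of the discrete Neumann system [22].

## 2 Problem setup

Throughout, $L=\ln\kappa\ge8$, and $C$ denotes an absolute constant that may change between occurrences. A *residual polynomial* is a polynomial $P$ with $P(0)=1$.

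**Problem 2.1 (Conjugate gradients).** Let $A\in\mathbb R^{n\times n}$ be symmetric with spectrum in $[1,\kappa]$, and let $f\neq0$. Starting from $x_0=0$ and $r_0=p_0=f$, CG computes
$$
\alpha_k=\frac{\|r_k\|^2}{\langle p_k,Ap_k\rangle},\qquad x_{k+1}=x_k+\alpha_kp_k,\qquad r_{k+1}=r_k-\alpha_kAp_k,
$$
$$
\beta_k=\frac{\|r_{k+1}\|^2}{\|r_k\|^2},\qquad p_{k+1}=r_{k+1}+\beta_kp_k.
$$
The relative loss is $\ell(x)=\|f-Ax\|_{A^{-1}}^2/\|f\|_{A^{-1}}^2$.

In exact arithmetic, $\|r_t\|_{A^{-1}}\le\|P(A)f\|_{A^{-1}}$ for every residual polynomial $P$ of degree at most $t$.

**Problem 2.2 (Stable polynomials [15]).** Find $N(n,\kappa,\eta)$, the least $k$ with the following property. For all $\lambda_1,\dots,\lambda_n\in[1/\kappa,1]$, some polynomial $p$ of degree less than $k$ satisfies
$$|p(x)-1/x|<1/6\quad\text{on }\ \textstyle\bigcup_i[\lambda_i-\eta,\lambda_i+\eta].$$

The spectrum is normalized here because $\eta$ is an absolute radius. In terms of $P(x)=1-xp(x)$, the condition reads $|P(x)|<x/6$.

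### 2.1 Modeling assumptions

**Assumption 2.3 (Standard model [10]).** Each arithmetic operation returns its exact result multiplied by $1+\xi$, for some $|\xi|\le u$.

A *run* is an execution of CG with any such errors. It stops if it meets a zero denominator. We write $b=\ln(1/u)$ and
$$\mathcal R(t)=\sup_{\text{runs}}\ \min_{k\le t}\ \ell(x_k).$$
Let $T(n,\kappa,u,\varepsilon)$ be the least $t$ such that $\mathcal R(t)\le\varepsilon$ for all $A$ and $f$.

Upper bounds on $T$ apply to IEEE arithmetic without underflow or overflow. Lower bounds on $T$ limit every guarantee that can be proved in the standard model, but they do not concern a particular rounding rule.

### 2.2 Strategy for the analysis

We use the variable $s=\ln x$ and first consider clusters of equal relative width,
$$E=\bigcup_{i=1}^n[\lambda_ie^{-\delta},\lambda_ie^{\delta}],\qquad \lambda_i\in[1,\kappa],\quad \delta=e^{-B}. \tag{2}$$
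A root at $e^\sigma$ adds $g(s-\sigma)$ to $\ln|P(e^s)|$, where $g(s)=\ln|1-e^s|$. The problem is therefore invariant under translation, and exponentials are the natural test functions. For $0<a<\frac12$,
$$\Theta(a):=\int_{\mathbb R}e^{-as}g(s)\,ds=\frac\pi a\cot(\pi a). \tag{3}$$

The following heuristic explains (1) and is not used in the proofs. Suppose the eigenvalues are evenly spaced in $s$, and the roots lie in the clusters with density $e^{as}$. Together they raise $\ln|P|$ at $s$ by $\Theta(a)e^{as}$. The cluster at $s$ holds $e^{as}L/n$ roots, and each of these lowers $\ln|P|$ there by $B$. The two effects balance when $\Theta(a)=BL/n$, that is, when $a=c(n/BL)$. The degree is then about $e^{aL}=\kappa^a$.

We must show that no polynomial does better and that no spectrum is harder.

## 3 Scaling laws for stable polynomials

**Theorem 3.1 (Equal relative widths).** *Let $B\ge L$ and $\nu=n/(BL)$, and let $E$ be as in (2).*

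1. *For any $\lambda_1,\dots,\lambda_n\in[1,\kappa]$, some residual polynomial with all its roots in $E$ and degree at most $CBL\,\kappa^{c(\nu)}$ satisfies $|P|\le e^{-B}$ on $E$.*
2. *For $\lambda_i=\kappa^{i/n}$, every residual polynomial with $|P|\le\frac12$ on $E$ has degree at least $\kappa^{c(\nu)}/(CL)$.*

*Proof sketch.* For part 1, we bound the growth of the Green's function of $E$ across scales by the energy of a test function that vanishes on $E$. Each cluster costs energy at most about $2\pi/B$, wherever it lies, so only the number of clusters matters. For part 2, we average $\ln|P|$ over the clusters with weight $e^{-as}$. By (3), each root can lower this average only through a boundary term of size about $\kappa^{-a}$. The full proof is in Appendix B. ∎

With an absolute radius $\eta$, the cluster at $\lambda=\kappa^{-z}$ has relative width $\eta\kappa^z$. The exponent then becomes an integral over scales.

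**Theorem 3.2 (Scaling for Problem 2.2).** *Let $\kappa\to\infty$ with $\ln(1/\eta)=\kappa^{o(1)}$ and*
$$\frac{n}{L\ln(1/\eta)}\to\nu\in(0,\infty),\qquad \frac{L}{\ln(1/\eta)}\to q\in[0,1).$$
*Then $N(n,\kappa,\eta)=\kappa^{c_q(\nu)+o(1)}$, where*
$$c_q(\nu)=\sup\left\{\int_0^1c\Big(\frac{\rho(z)}{1-qz}\Big)dz\ :\ \rho\ge0,\ \int_0^1\rho=\nu\right\}.$$

Since $c$ is increasing and concave, $c(\nu)\le c_q(\nu)\le c(\nu/(1-q))<\frac12$. In particular $c_0=c$, and no constant $\nu$ gives the exponent $1/2$.

Musco, Musco and Sidford take $\eta\le1/(20\kappa^2)$ and $n=\lfloor\log_2\kappa\rfloor\lceil\ln(1/\eta)\rceil$, and prove $N\ge\lfloor\kappa^{1/5}/377\rfloor$.

**Corollary 3.3.** *Let $c_*=c(1/\ln2)=0.467\ldots$. For all such $\eta$ and $n$,*
$$\frac{\kappa^{c_*}}{CL}\le N(n,\kappa,\eta)\le CL\ln(1/\eta)\,\kappa^{0.484}.$$
*For $\eta=e^{-L^2}$ we have $N=\kappa^{c_*+o(1)}$. Hence $c_*$ is the best exponent that is valid for all $\eta$.*

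## 4 Scaling laws for conjugate gradients

Two propositions carry these bounds over to the algorithm. Both produce clusters of width $u$ up to polynomial factors. This matters because a width such as $\sqrt u$ would change $\nu$, and hence the exponent. The proofs are in Appendix C.

### 4.1 Dynamics under rounding errors

The first proposition is Greenbaum's theorem in the form given by Chen [3], adapted to the recurrences of Problem 2.1.

**Proposition 4.1.** *There is an absolute constant $C_0$ with the following property. Let $M\ge\max\{2,n,\kappa,t\}$ and suppose that $\eta:=M^{C_0}u\le1/M$. Put $\tilde f=(f,0,\dots,0)\in\mathbb R^{n(t+1)}$. For every run, either $\ell(x_k)\le1/M$ for some $k\le t$, or there is a symmetric $\tilde A$ with $\|\tilde A-I_{t+1}\otimes A\|\le\eta$ such that*
$$\ell(x_t)\le\eta+\|P(\tilde A)\tilde f\|^2_{\tilde A^{-1}}\big/\|f\|^2_{A^{-1}}$$
*for every residual polynomial $P$ of degree at most $t$.*

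For lower bounds we use the *one-error run*, in which $\beta_0$ is multiplied by $1+u$ and every other operation is exact. Its recurrences give $f-Ax_k=r_k=P_k(A)f$, where $P_k$ is a residual polynomial of degree at most $k$.

**Proposition 4.2.** *Let $M\ge\kappa$, $u\le1$ and $\delta=uM^{-5}$. Suppose that the distinct eigenvalues of $A$ are at least $1/M$ apart, and that each eigenspace carries at least a fraction $1/M$ of $\|f\|^2$. In the one-error run, for every $k$ and every eigenvalue $\lambda\le1/(2\alpha_0)$,*
$$P_k(\lambda)^2\ge\Big(1-\frac1M\Big)\max_{\lambda e^{-\delta}\le x\le\lambda}P_k(x)^2-\frac1M.$$

### 4.2 Scaling of the number of iterations

**Theorem 4.3 (Worst-case complexity).** *There is an absolute constant $C$ such that, for $0<\varepsilon\le\frac12$, $m=C\ln(n\kappa/\varepsilon)$ and $b\ge2m$,*
$$\frac1{CL}\,\kappa^{c\left(\frac{n}{(b+m)L}\right)}\ \le\ T(n,\kappa,u,\varepsilon)\ \le\ CbL\,\kappa^{c\left(\frac{n}{(b-m)L}\right)}.$$

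Theorem 1.1 is the case $m\ll b$. For the example $\kappa=2^n$, take any $b$ with $n^{3/2}\le b\le n^2$. The bounds give $\ln T=\Theta(n/\sqrt b)+O(\ln n)$. As $T$ is nonincreasing in $b$, it is polynomial in $n$ exactly when $b=\Omega(n^2/\log^2n)$.

### 4.3 Asymptotic behavior of the loss

When the initial loss is spread evenly over the scales, we obtain the whole loss curve.

**Theorem 4.4 (Loss curves).** *Let $\kappa\to\infty$ with $L\ll b=\kappa^{o(1)}$, and let $t=\lceil\kappa^\tau\rceil$ for a fixed $\tau>0$.*

1. *Suppose that $\lambda_i=\kappa^{i/n}$, that all eigenvectors carry the same initial loss, and that $n/(bL)\to\nu\in(0,\infty)$. Then $\mathcal R(t)\to(1-\tau/c(\nu))_+$.*
2. *Suppose that $\kappa=d$ and $n\le d^2$, that the distinct eigenvalues are $d/k$ for $k=1,\dots,d$, and that the $k$th eigenspace carries initial loss proportional to $1/k$. Then $\mathcal R(t)\to(1-2\tau)_+$.*

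Up to scaling, part 2 is the bigram problem of [12] under Zipf's law. Reaching relative loss $\varepsilon$ takes $d^{(1-\varepsilon)/2+o(1)}$ iterations in the worst run of CG, against $d^{1-\varepsilon}$ for gradient descent. Chebyshev iteration has the same exponent, so in this model the ability of CG to adapt to individual eigenvalues guarantees no polynomial gain.

## 5 Conclusion

The ratio $n/(\ln\kappa\,\ln(1/u))$ governs the passage of CG from finite termination to the Chebyshev rate. Equation (1) gives the exponent along this passage, and geometric spectra attain it.

The results have three limitations. First, the lower bounds for CG choose the rounding errors, so they leave open the behavior of round-to-nearest on the same inputs. Second, when $b$ is only a constant multiple of $\ln\kappa$, Theorem 3.2 solves the polynomial problem, but the two exponents in Theorem 4.3 no longer meet. Closing that gap would require the sharp powers of $M$ in Propositions 4.1 and 4.2. Third, we treat only the Hestenes–Stiefel recurrences, without reorthogonalization.

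# Supplementary Material

- Appendix A derives the comparison with [15] stated in Corollary 3.3.
- Appendix B proves Theorems 3.1 and 3.2.
- Appendix C proves the results of Section 4.

## A Comparison with the earlier bound

*Proof of Corollary 3.3.* We apply Theorem 3.1 after multiplying the spectrum by $\kappa$. By Lemma B.1, changing $\nu$ by a factor $1+O(1/L)$ changes $\kappa^{c(\nu)}$ by a constant factor.

For the lower bound, take $B=\ln(1/\eta)+1$. The clusters (2) then lie inside the intervals of Problem 2.2, where $x/6\le\frac12$. Since $\nu\ge(1-O(1/L))/\ln2$, part 2 gives the claim.

For the upper bound, take $\delta=2\eta\kappa$, so that the clusters contain those intervals. Then $B\ge\frac12\ln(1/\eta)\ge L$ and $\nu\le(2+O(1/L))/\ln2$. Part 1 gives $|P|\le1/(10\kappa)<x/6$, and $c(2/\ln2)=0.483\ldots$.

The last claim is Theorem 3.2 with $q=0$. ∎

## B Proofs for stable polynomials

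### B.1 Standard results

**Lemma B.1.** *The function $c$ is increasing and concave. It satisfies $c(\nu)\le\sqrt\nu$, and $c(\gamma\nu)\le\sqrt\gamma\,c(\nu)$ for $\gamma\ge1$. Identity (3) holds, $\Theta(c(\nu))=1/\nu$, and*
$$\Theta(a)=\frac1{a^2}-\sum_{j\ge1}\frac2{j^2-a^2}. \tag{4}$$

*Proof.* The inverse function is $\nu=c^2\cdot\frac{\tan\pi c}{\pi c}$. Its second factor is increasing, convex and at least $1$, which gives the claims on $c$.

Expanding the logarithm, the integral in (3) equals $-\sum_j\frac1{j(j-a)}$ over $s<0$, and $\frac1{a^2}-\sum_j\frac1{j(j+a)}$ over $s>0$. Their sum is (4), the partial fraction expansion of $\frac\pi a\cot\pi a$. ∎

A measure $\mu$ has *discrepancy $D$* if $|\mu(J)-|J||\le D$ for every bounded interval $J$ in its domain. A function is *unimodal* if its superlevel sets are intervals.

**Lemma B.2 (Sums and integrals).** *If $\mu$ has discrepancy $D$ and $F\ge0$ is integrable and unimodal, then $|\int F\,d\mu-\int F\,ds|\le D\sup F$.*

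*Proof.* Write $\int F\,d\mu=\int_0^{\sup F}\mu(\{F>y\})\,dy$, and likewise for $ds$. ∎

### B.2 Upper bound on the degree

Let $\omega$ be the equilibrium measure of $E$, and let
$$G(z)=\int\ln|z-x|\,d\omega(x)-\ln\operatorname{cap}E$$
be its Green's function. We use the following facts [19].

- $G$ is continuous, vanishes on $E$, and is positive and harmonic off $E$. The measure $\omega$ has no atoms.
- Enlarging the set decreases $G$ and increases the capacity.
- An interval $I$ has capacity $|I|/4$, and its Green's function at $z$ is at most $C\sqrt{\operatorname{dist}(z,I)/|I|}$.

**Lemma B.3.** *In the setting of Theorem 3.1, $G(0)\ge\kappa^{-c(\nu)}/(CL)$.*

*Proof.* Work on the cylinder $(s,y)\in\mathbb R\times(\mathbb R/2\pi\mathbb Z)$, and put $\Gamma(s,y)=\ln G(e^{s+iy})$. Let $\psi$ be Lipschitz, compactly supported, and zero near the image of $E$. Testing the harmonicity of $G$ against $\psi^2/G$ gives $\int\psi^2|\nabla\Gamma|^2=2\int\psi\,\nabla\psi\cdot\nabla\Gamma$. Equivalently,
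$$\int|\nabla\psi-\psi\nabla\Gamma|^2=\int|\nabla\psi|^2=:\mathcal E. \tag{5}$$

**The test function.** Set
$$h=\frac1{2L},\qquad B'=\ln\frac h{2\delta}=B-\ln(4L)\ge\frac B2,\qquad \nu'=\frac n{B'L}.$$
Let $a\in(0,\frac{\pi}{2(\pi-h)})$ solve $a\tan(a(\pi-h))=\pi\nu'$. We take $\psi=\chi\,\phi(y)\,\zeta(s)$, with the following factors.

- Let $\chi=\min_i\chi_i$. Here $\chi_i$ is $0$ within distance $2\delta$ of $(\ln\lambda_i,0)$, is $1$ beyond distance $h$, and is affine in the logarithm of the distance in between. Wherever the eigenvalues lie,
$$\textstyle\int|\nabla\chi|^2\le\sum_i\int|\nabla\chi_i|^2=2\pi n/B'=2\pi\nu'L.$$
- Let $\phi(y)=\cos\big(a\min\{\pi-|y|,\pi-h\}\big)$ for $|y|\le\pi$, and put $\Phi=\int_{h\le|y|\le\pi}\phi^2\,dy$. Then $\Phi\ge\pi-h\ge3$. The choice of $a$ gives
$$\textstyle a^2\Phi-\int\phi'^2\,dy=a\sin(2a(\pi-h))=2\pi\nu'\phi(0)^2.$$
- Let $\zeta$ equal $1$ on $[-1,L+1]$ and fall linearly to $0$ over a length $1/a$ on each side.

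The product $\phi\zeta$ equals $\phi(0)$ on the support of $\nabla\chi$, so $\mathcal E$ has no cross terms. Therefore
$$\mathcal E\le2\pi\nu'L\,\phi(0)^2+\Big(L+2+\frac2a\Big)\int\phi'^2\,dy+4\pi a\le\Phi\big(a^2(L+2)+8a\big).$$

**Growth across scales.** On $\Omega=[-1,L+1]\times\{h\le|y|\le\pi\}$ we have $\psi=\phi$ and $\partial_s\psi=0$. So (5) gives $\int_\Omega\phi^2(\partial_s\Gamma)^2\le\mathcal E$. By Cauchy–Schwarz,
$$\int_{h\le|y|\le\pi}\phi^2\,[\Gamma(L+1,y)-\Gamma(-1,y)]\,dy\le\sqrt{\Phi(L+2)\mathcal E}\le\Phi\,\big(a(L+2)+4\big).$$
If $|z|=e\kappa$, then $\operatorname{dist}(z,E)\ge\kappa$ and $\operatorname{cap}E\le\kappa/2$, so $G(z)\ge\ln2$. If $|z|=1/e$, Harnack's inequality in the disc $|z|<e^{-\delta}$ gives $G(z)\le3G(0)$. Hence $\ln(1/G(0))\le aL+C$.

**The exponent.** With $\gamma=1-h/\pi$, the equation for $a$ reads $\gamma a=c(\gamma\nu')$. Thus $aL\le c(\nu')L+1$. By Lemma B.1 and $B'\ge L/2$,
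$$c(\nu')L\le c(\nu)L\sqrt{B/B'}\le c(\nu)L+\tfrac12\ln(4L).\qquad∎$$

*Proof of Theorem 3.1, part 1.* For $j=1,\dots,t$, let $y_j\in E$ be the smallest point with $\omega((-\infty,y_j])=j/t$. Set $P(x)=\prod_j(1-x/y_j)$. The $y_j$ are the right endpoints of consecutive intervals of mass $1/t$, so
$$\textstyle\sum_j\ln y_j\ge t\int\ln x\,d\omega(x)=t\,(G(0)+\ln\operatorname{cap}E).$$

Fix $x\in E$ and put $z=x+i\delta/t^2$. On $[0,2\kappa]$, the function $y\mapsto\ln|z-y|$ has total variation at most $2\ln(3\kappa t^2/\delta)$. Comparing its value at $y_j$ with its average over the $j$th interval gives
$$\textstyle\sum_j\ln|x-y_j|\le\sum_j\ln|z-y_j|\le t\,(G(z)+\ln\operatorname{cap}E)+2\ln(3\kappa t^2/\delta).$$
The point $x$ lies in a subinterval of $E$ of length at least $2\delta$, so $G(z)\le C/t$. Subtracting the two bounds,
$$\ln|P(x)|\le-tG(0)+CB+4\ln t.$$
Take $t=\lceil C_1BL\kappa^{c(\nu)}\rceil$. Then $\ln t\le\ln(2C_1)+3B$, and $tG(0)\ge C_1B/C$ by Lemma B.3. For a large absolute $C_1$, the right side is at most $-B$. ∎

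### B.3 Lower bound on the degree

Let $\Lambda,B\ge1$, $\delta=e^{-B}$ and $\Lambda'=\Lambda-\delta$. Let $\mu$ be a measure on $[0,\Lambda]$ with discrepancy $D>0$. Extend it by Lebesgue measure outside $[0,\Lambda]$, and spread each mass to the left by setting
$$\bar\mu(J)=\frac1\delta\int_0^\delta\mu(J+v)\,dv.$$
Then $\bar\mu$ has discrepancy $D$ and density at most $1+D/\delta$. So every bounded interval $J$ satisfies
$$\bar\mu(J)\le|J|+D\min\{1,|J|/\delta\}. \tag{6}$$

Since $|1-x/y|\ge|1-x/|y||$ for $x>0$, every residual polynomial satisfies
$$\textstyle\ln|P(e^s)|\ge\sum_\sigma g(s-\sigma), \tag{7}$$
where $\sigma$ runs over the logarithms of the moduli of its roots.

**Lemma B.4 (Effect of one root).** *Let $0<a<\frac12$ with $D\le1/a$, and put $\theta=\Theta(a)-D(B+5+1/a)$. For $0\le y\le\Lambda'-1/a$ and all $\sigma\in\mathbb R$,*
$$I_y(\sigma):=\int_y^{\Lambda'}e^{-a(s-y)}g(s-\sigma)\,d\bar\mu(s)\ \ge\ \theta e^{-a(\sigma-y)_+}-\frac{3\Lambda}ae^{-a(\Lambda'-y)}.$$

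*Proof.* Write $F(s)=e^{-as}g(s)=F_+(s)-F_-(s)$.

The positive part is log-concave on its support $s>\ln2$, hence unimodal. It is bounded by $\sup_s se^{-as}\le1/a$.

The negative part decreases on $(0,\ln2)$, where it is at most $\ln(1/s)$. For $s<0$ it equals $\sum_je^{(j-a)s}/j$, which is increasing and at most $-\ln(1-e^{s/2})$. So $F_-$ is unimodal, and $|\{F_->v\}|\le5e^{-v}$ for $v\ge1$. Applying (6) to its superlevel sets,
$$\int F_-(s-\sigma)\,d\bar\mu\le\int F_-\,ds+D\Big(B+\int_B^\infty5e^{B-v}dv\Big).$$
Together with Lemma B.2 for $F_+$, this gives $\int_{\mathbb R}F(s-\sigma)\,d\bar\mu\ge\theta$.

Suppose that $\sigma\ge y$. Extended to the whole line, the integral defining $I_y(\sigma)$ is then at least $\theta e^{-a(\sigma-y)}$. The part with $s<y$ is negative, so removing it only increases the integral. On $s>\Lambda'$ we have $g(s-\sigma)\le s-y$. With $Y=\Lambda'-y\in[1/a,\Lambda]$, Lemma B.2 bounds this part by
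$$e^{-aY}\big(Y/a+1/a^2+DY\big)\le3\Lambda e^{-aY}/a.$$
If $\sigma<y$, then $I_y(\sigma)\ge I_y(y)$, because $g$ increases on $(0,\infty)$. ∎

**Lemma B.5 (Unsolved scales).** *Define $a$ by $1/a=1/a_0+D$, where $a_0=c\big(\frac1{D(B+5)}\big)$, and put $w_z(s)=\min\{1,e^{-a(s-z)}\}$. Then $a\ge c\big(\frac1{DB}\big)-\frac3B$. Moreover, let $P$ be a residual polynomial of degree at most $t$, where $t\ge1$, and let $z\le\Lambda-\ln(6t\Lambda)/a$. Then*
$$\int_{[0,\Lambda]}w_z(s)\max_{s-\delta\le s'\le s}|P(e^{s'})|^2\,d\mu(s)\ \ge\ z-\frac3a.$$

*Proof.* Lemma B.1 gives $a\ge a_0-a_0^2D\ge a_0-1/B$ and $a_0\ge c(\frac1{DB})-\frac5{4B}$. This proves the first claim. By (4),
$$\Theta(a)-\Theta(a_0)\ge a^{-2}-a_0^{-2}\ge D/a.$$
Since $\Theta(a_0)=D(B+5)$, Lemma B.4 applies with $\theta\ge0$.

We may assume that $z'=z-\delta\ge0$, as the bound is otherwise negative. For $s\ge0$,
$$w_{z'}(s)=e^{-as}+\int_0^{z'}ae^{-a(s-y)}\mathbf 1_{s\ge y}\,dy.$$
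Combining the bounds of Lemma B.4 with these coefficients gives, for every $\sigma$,
$$\int_0^{\Lambda'}w_{z'}(s)\,g(s-\sigma)\,d\bar\mu\ge-\frac{3\Lambda}ae^{-a(\Lambda-z)}\ge-\frac1{2ta}.$$
Now sum over the roots using (7), and use $|P|^2\ge1+2\ln|P|$. This gives
$$\int_0^{\Lambda'}w_{z'}(s)\,|P(e^s)|^2\,d\bar\mu\ge z'-D-\frac1a\ge z-\frac3a.$$
Only the original mass of $\mu$ on $[0,\Lambda]$ is spread into $[0,\Lambda']$. Also $w_{z'}(s-v)\le w_z(s)$ for $0\le v\le\delta$. The claim follows. ∎

*Proof of Theorem 3.1, part 2.* Take $\Lambda=L$ and $D=L/n$, and let $\mu$ give mass $D$ to each point $\ln\lambda_i$. This measure has discrepancy $D$. Take $z=12/a$, so that $\int w_z\,d\mu\le14/a$ by Lemma B.2.

If the degree is at most $e^{aL-12}/(6L)$, Lemma B.5 gives $\max_E|P|^2\ge9/14>1/4$. So the degree is larger than that. Finally, $aL\ge c(\nu)L-3$ because $B\ge L$. ∎

### B.4 Intervals of equal absolute width

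*Proof of Theorem 3.2.* In this proof, write $b=\ln(1/\eta)$. Fix $K$ and divide $[1/\kappa,1]$ into the blocks $[\kappa^{-j/K},\kappa^{-(j-1)/K}]$ for $j=1,\dots,K$. Constants may depend on anything that is fixed as $\kappa\to\infty$.

**Upper bound.** Let block $j$ contain $n_j$ eigenvalues. After passing to a subsequence, $Kn_j/(bL)\to\rho_j$ with $\frac1K\sum_j\rho_j=\nu$.

Apply Theorem 3.1 to each nonempty block, rescaled, with $B_j=b-jL/K-\ln2$. This gives a residual polynomial $P_j$ of degree at most
$$t_j=\kappa^{\frac1Kc\left(\frac{\rho_j}{1-qj/K}\right)+o(1)}.$$
It satisfies $|P_j|\le\kappa^{-(1-q)/2}$ on the intervals of block $j$. It also satisfies $|P_j|\le1$ between $0$ and twice its smallest root, and so on all intervals around smaller eigenvalues.

Treat the blocks in order of increasing eigenvalues. If the product built so far has degree $t$, it is at most $(4\kappa)^t$ in absolute value on $[0,2]$. Multiplying by $O(t+1)$ copies of the next $P_j$ brings it below $1/(10\kappa)$ on the new block, and does not increase it on earlier blocks. The final product solves Problem 2.2 and has degree $O(\prod_jt_j)$. By Lemma B.1, its exponent is at most $(1+O(1/K))\,c_q(\nu)$. Now let $K\to\infty$.

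**Lower bound.** Fix $\rho_j>0$ with $\frac1K\sum_j\rho_j<\nu$. Place $n_j=\lfloor\rho_jbL/K\rfloor$ eigenvalues in block $j$, evenly spaced in $\ln\lambda$. Let $P$ be a residual polynomial with $|P|\le\frac12$ on their intervals. In the notation of (7), define the smoothed root count
$$\textstyle Z(s)=\sum_\sigma\min\{1,e^{s-\sigma}\}\le\deg P.$$
Some eigenvalue $\lambda$ is at most $2/\kappa$, and $\frac12\ge|P(\lambda)|\ge1-2Z(-L)$. Hence $Z(-L)\ge\frac14$.

We next show that $Z$ grows across block $j$. Translate $s$ so that this block is $[0,\Lambda]$, with $\Lambda=L/K$. Let $\mu$ give mass $D=\Lambda/n_j$ to each of its eigenvalues, and take $B=b-(j-1)L/K$. Then
$$D\to0,\qquad \frac1{DB}\to\nu_j:=\frac{\rho_j}{1-q(j-1)/K}.$$
Fix $0<a<c(\nu_j)$. The number $\theta$ in Lemma B.4 then tends to a positive limit. We claim that, for all $\sigma$,
$$I_0(\sigma)\ge\theta\min\{1,e^{-\sigma}\}-O(\Lambda)\,e^{-a\Lambda}\min\{1,e^{\Lambda-\sigma}\}.$$
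For $\sigma\le\Lambda+1$, this follows from Lemma B.4. For $\sigma>\Lambda+1$, it follows from $g(s-\sigma)\ge-2e^{s-\sigma}$ on $[0,\Lambda]$.

On the support of $\bar\mu$ in $(0,\Lambda')$ we have $|P(e^s)|\le1$. So (7) gives $\sum_\sigma I_0(\sigma)\le0$, and therefore
$$Z(\Lambda)\ge\Omega(e^{a\Lambda}/\Lambda)\,Z(0).$$
Multiplying over the blocks shows that the exponent of $\deg P$ is at least $\frac1K\sum_jc(\nu_j)$. Step functions are dense in $L^1$, and $c$ is bounded and uniformly continuous. These sums therefore approach $c_q(\nu)$. ∎

## C Proofs for conjugate gradients

Normalize $\|f\|=1$. From the computed vectors, define the exact quantities
$$\rho_k=\|r_k\|^2,\qquad d_k=p_k/\rho_k,\qquad \gamma_k=\langle d_k,Ad_k\rangle.$$
Without errors, CG reads
$$x_{k+1}=x_k+d_k/\gamma_k,\qquad r_{k+1}=r_k-Ad_k/\gamma_k,\qquad d_{k+1}=d_k+r_{k+1}/\rho_{k+1}. \tag{8}$$

### C.1 Proof of Proposition 4.1

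Write $O_*$ for any quantity of norm at most $M^Ku$, where $K$ is absolute and independent of $C_0$. We choose $C_0$ at the end, sufficiently large compared with the finitely many values of $K$ that occur.

**Local errors.** We use the usual bounds for inner products and matrix–vector products [10, Chapter 3]. They show that $\alpha_k$ and $\beta_k$ are computed from the current vectors with relative error $O(n^{3/2}\kappa u)$. With $v=Cn^2\kappa^2u$, the three equations in (8) therefore hold up to errors of norm at most
$$v(\|x_k\|+\|d_k\|/\gamma_k),\qquad v(\|r_k\|+\|d_k\|/\gamma_k),\qquad v(\|d_k\|+1/\|r_{k+1}\|).$$

Let $t'$ be the smaller of $t$ and the first index $k$ with $\|r_k\|<M^{-2}$. The third bound gives $\|d_k\|\le2M^3$ for $k<t'$.

Put $\theta_k=\langle r_k,d_k\rangle-1$, so that $\theta_0=0$. Suppose inductively that $|\theta_j|\le\frac12$ and $\|r_j\|_{A^{-1}}\le2$ for $j\le k<t'$. Then $\|d_j\|\ge1/(2\|r_j\|)$ and $\|d_j\|^2\le\gamma_j\le\kappa\|d_j\|^2$. So $\rho_j^{\pm1}$, $\gamma_j^{\pm1}$ and $\|x_j\|$ are bounded by fixed powers of $M$, and the local errors are $O_*$. From (8),
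$$\|r_{k+1}\|^2_{A^{-1}}=\|r_k\|^2_{A^{-1}}-\frac{1+2\theta_k}{\gamma_k}+O_*,\qquad \langle r_{k+1},d_k\rangle=\theta_k+O_*. \tag{9}$$
If $k+1<t'$, then also $\theta_{k+1}=\theta_k+O_*$.

These errors add without amplification, so the induction closes with $\theta_k=O_*$. The first two equations of (8) likewise give $f-Ax_k=r_k+O_*$ for $k\le t'$. If $\|r_{t'}\|<M^{-2}$, then $\ell(x_{t'})\le\kappa(2M^{-2})^2\le1/M$, which is the first alternative. From now on, $t'=t$ and $\|r_t\|\ge M^{-2}$.

**The three-term relation.** Let $\chi_k=\gamma_k\langle r_k,r_{k+1}\rangle$. For $1\le k<t$, equations (8) and (9) give
$$\langle Ad_k,d_{k-1}\rangle=\chi_k/\rho_k+O_*,\qquad \langle d_k,Ad_{k-1}\rangle=\chi_{k-1}/\rho_k+O_*.$$
The left sides are equal and $\chi_0=O_*$. Hence $\langle r_k,r_{k+1}\rangle=O_*$ for all $k<t$. With $\gamma_{-1}=0$, equation (8) also gives
$$Ar_k/\rho_k=\gamma_k(r_k-r_{k+1})-\gamma_{k-1}(r_{k-1}-r_k)+O_*\qquad(0\le k<t). \tag{10}$$

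Let $V$ have columns $r_k/\|r_k\|$ for $0\le k\le t$, and let $J$ consist of the first $t$ columns of $I_{t+1}$. Let $H$ be symmetric and tridiagonal, with $H_{tt}=0$ and, for $k<t$,
$$H_{kk}=\rho_k(\gamma_k+\gamma_{k-1}),\qquad H_{k,k+1}=-\gamma_k\sqrt{\rho_k\rho_{k+1}}.$$
Then (10) says that $(AV-VH)J=O_*$.

**The dilation, following [3, 16, 17].** Write $V^\top V=I+U+U^\top$ with $U$ strictly upper triangular. The commutator $X=UH-HU$ is upper triangular, and its diagonal is $O_*$ because $U_{k,k+1}=O_*$. Symmetry of $V^\top AV$ gives $J^\top(X-X^\top)J=O_*$. Therefore $XJ=O_*$.

Set $Y=(I+U)^{-1}$ and $S=I-Y$. Then $S$ is strictly upper triangular and
$$Y^\top V^\top VY=Y+Y^\top-Y^\top Y=I-S^\top S.$$
Thus $\|S\|\le1$ and $\|Y\|\le2$. Stack the blocks $VYS^j$, $0\le j\le t$, into a matrix $W$. Since $S^{t+1}=0$, telescoping gives $W^\top W=I$. The first column of $W$ is $\tilde f$.

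Upper triangular matrices preserve the range of $J$, so $(SH-HS)J=YXYJ=O_*$. Expanding the commutator of a power gives $(S^jH-HS^j)J=O_*$ for $j\le t+1$. Since $YS^j=S^j-S^{j+1}$, we obtain
$$F:=(\hat AW-WH)J=O_*,\qquad\text{where }\hat A=I_{t+1}\otimes A.$$
Let $Q=WJ$. The matrix $Q^\top F=Q^\top\hat AQ-J^\top HJ$ is symmetric. Hence
$$\tilde A=\hat A-FQ^\top-QF^\top+Q(Q^\top F)Q^\top$$
is symmetric, equals $\hat A+O_*$, and satisfies $\tilde AQ=WHJ$.

**Conclusion.** The vectors $\tilde r_k=\sqrt{\rho_k}\,We_k$ are orthogonal, start at $\tilde f$, and satisfy (10) exactly with $\tilde A$ in place of $A$. Put $\tilde d_k=\sum_{j\le k}\tilde r_j/\rho_j$. Summing (10) gives $\tilde A\tilde d_k=\gamma_k(\tilde r_k-\tilde r_{k+1})$, and so $\langle\tilde d_k,\tilde A\tilde d_k\rangle=\gamma_k$.

These vectors thus form an exact run of (8) on $(\tilde A,\tilde f)$. Comparing with (9),
$$\|\tilde r_t\|^2_{\tilde A^{-1}}=\|\tilde f\|^2_{\tilde A^{-1}}-\sum_{k<t}\gamma_k^{-1}=\|f-Ax_t\|^2_{A^{-1}}+O_*.$$
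The optimality of exact CG and $\|f\|^2_{A^{-1}}\ge1/\kappa$ finish the proof. ∎

### C.2 Proof of Proposition 4.2

The one-error run starts from $(r,d)=(f,0)$ and alternates two moves.

- When $\langle r,d\rangle=0$, it sets $d\leftarrow d+r/\rho$, with $\rho=\|r\|^2$. Afterwards $\langle r,d\rangle=1$.
- When $\langle r,d\rangle=1$, it sets $r\leftarrow r-Ad/\gamma$, with $\gamma=\langle d,Ad\rangle$. Afterwards $\langle r,d\rangle=0$.

After the first two moves, the error multiplies $d$ by $1+u$. This preserves $\langle r,d\rangle=0$, so the alternation continues. The loss never increases, and hence $\rho_k\le\kappa$.

**Two invariants.** Fix $x>0$ outside the spectrum, put $R=(A-x)^{-1}$, and define
$$\mathcal M=\begin{pmatrix}\langle r,Rr\rangle&\langle r,Rd\rangle+\frac1{2x}\\[2pt] \langle r,Rd\rangle+\frac1{2x}&\frac1x\langle d,ARd\rangle\end{pmatrix}.$$
Using $AR=I+xR$, the first move fixes $\mathcal M_{11}$ and sends
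$$\mathcal M_{12}\mapsto\mathcal M_{12}+\tfrac1\rho\mathcal M_{11},\qquad \mathcal M_{22}\mapsto\mathcal M_{22}+\tfrac2\rho\mathcal M_{12}+\tfrac1{\rho^2}\mathcal M_{11}.$$
The second move fixes $\mathcal M_{22}$ and sends
$$\mathcal M_{12}\mapsto\mathcal M_{12}-\tfrac x\gamma\mathcal M_{22},\qquad \mathcal M_{11}\mapsto\mathcal M_{11}-\tfrac{2x}\gamma\mathcal M_{12}+\tfrac{x^2}{\gamma^2}\mathcal M_{22}.$$
So each move acts as $\mathcal M\mapsto\mathcal T\mathcal M\mathcal T^\top$, where
$$\mathcal T=\begin{pmatrix}1&0\\1/\rho&1\end{pmatrix}\quad\text{or}\quad\mathcal T=\begin{pmatrix}1&-x/\gamma\\0&1\end{pmatrix}.$$

Write $r=P(A)f$ and $d=Q(A)f$, with the polynomials produced by the recurrences. The same matrix $\mathcal T$ multiplies $(P(x),Q(x))^\top$. Since $\det\mathcal T=1$, both moves preserve $\det\mathcal M$ and
$$\mathcal N=\mathcal M_{11}Q(x)^2-2\mathcal M_{12}P(x)Q(x)+\mathcal M_{22}P(x)^2.$$
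Initially $\det\mathcal M=-1/(4x^2)$ and $\mathcal N=0$.

**The effect of the error.** Put $X_k=\langle r_k,Rr_k\rangle$. Just before the error,
$$P(x)=P_1(x)=1-\alpha_0x,\qquad Q(x)=1,\qquad \langle r,Rd\rangle=P_1(x)X_0-\alpha_0.$$
Each of $\det\mathcal M+1/(4x^2)$ and $\mathcal N$ is the sum of a part quadratic in $(d,Q)$ and a part linear in $(d,Q)$. The linear parts are $-\langle r,Rd\rangle/x$ and $-P(x)Q(x)/x$. Before the error, both sums vanish. Put $v=(1+u)^2-(1+u)\ge u$. At all times after the error,
$$\det\mathcal M=\frac{v\,(P_1(x)X_0-\alpha_0)}x-\frac1{4x^2},\qquad \mathcal N=\frac{vP_1(x)}x.$$

Now use the identity $\mathcal M_{11}\mathcal N=(\mathcal M_{11}Q-\mathcal M_{12}P)^2+P^2\det\mathcal M$. If $\alpha_0x\le\frac12$, then $\mathcal N>0$, and for $k\ge1$ it gives
$$X_k\ge P_k(x)^2\Big(X_0-\frac{\alpha_0}{P_1(x)}-\frac1{4vxP_1(x)}\Big)\ge P_k(x)^2\Big(X_0-\frac2{ux}\Big). \tag{11}$$

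**Near an eigenvalue.** Let $x=\lambda-\Delta$ with $0<\Delta\le uM^{-4}$. This range covers $[\lambda e^{-\delta},\lambda)$. Let $m_\lambda\ge1/M$ be the weight of $f$ on the eigenspace of $\lambda$. The separation of the eigenvalues and $\rho_k\le M$ give
$$X_k\le\frac{m_\lambda}\Delta P_k(\lambda)^2+M^2\le\frac{m_\lambda}\Delta\Big(P_k(\lambda)^2+\frac1M\Big),$$
$$X_0-\frac2{ux}\ge\frac{m_\lambda}\Delta-2M-\frac4u\ge\frac{m_\lambda}\Delta\Big(1-\frac1M\Big).$$
Substituting into (11) proves the claim. The cases $k=0$ and $x=\lambda$ are immediate. ∎

### C.3 Proof of Theorem 4.3

**Upper bound.** Take $M=4n\kappa/\varepsilon$, and choose $C$ so that $m\ge(C_0+1)\ln M$. With $B=b-m$ and $\eta=M^{C_0}u$, we have $B\ge L$ and $2\eta\le e^{-B}\le1/M$. By Weyl's inequality, the spectrum of the matrix $\tilde A$ in Proposition 4.1 lies in $E$.

Theorem 3.1 gives a residual polynomial with $|P|\le\varepsilon/2$ on $E$. So does the Chebyshev polynomial for $[\frac12,2\kappa]$ of degree $\lceil\sqrt\kappa\ln(4/\varepsilon)\rceil\le M$. Let $t$ be the smaller of the two degrees. Since $\|\tilde f\|^2_{\tilde A^{-1}}\le2\|f\|^2_{A^{-1}}$, Proposition 4.1 gives
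$$\mathcal R(t)\le\max\{1/M,\ \eta+\varepsilon^2/2\}\le\varepsilon.$$

**Lower bound.** Let $A$ be diagonal with $\lambda_i=\kappa^{i/n}$, and set
$$M=n\kappa,\qquad B=b+5\ln M,\qquad D=L/n,\qquad \Lambda=L-2.$$
Let $\mu$ give mass $D$ to each point $\ln\lambda_i\le\Lambda$. Take $a$ from Lemma B.5, put $z=12/a$, and choose $f_i^2\propto\lambda_iw_z(\ln\lambda_i)$. These values lie in $[1,\kappa]$, and the eigenvalue gaps are at least $1/n$. So Proposition 4.2 applies.

Because $a<\frac12$, the ratio $f_i^2/\lambda_i^{1/2}$ is nondecreasing in $i$. Chebyshev's sum inequality and a geometric sum give
$$\frac1{\alpha_0}=\frac{\sum_i\lambda_if_i^2}{\sum_if_i^2}\ge\frac{\sum_i\lambda_i^{3/2}}{\sum_i\lambda_i^{1/2}}\ge\frac\kappa3. \tag{12}$$
Hence every eigenvalue up to $e^\Lambda$ is at most $1/(2\alpha_0)$.

The loss $\ell(x_k)$ is the average of $P_k(\lambda_i)^2$ with weights $Dw_z(\ln\lambda_i)$, and these weights sum to at most $14/a$. For $1\le k\le e^{a\Lambda-12}/(6\Lambda)$, Proposition 4.2 and Lemma B.5 give
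$$\ell(x_k)\ge\frac9{14}\Big(1-\frac1M\Big)-\frac1M>\frac12.$$
Finally, $L\le B\le b+m$, so $a\Lambda\ge c\big(\frac n{(b+m)L}\big)L-4$. ∎

### C.4 Proof of Theorem 4.4

Write $c=c(\nu)$ in case 1 and $c=\frac12$ in case 2.

**Lower bound.** In case 1, take $M$, $B$, $D$, $\Lambda$ and $\mu$ as in the lower bound of Appendix C.3. Here $f_i^2\propto\lambda_i$, so (12) still holds.

In case 2, the $k$th eigenspace carries a share of $\|f\|^2$ proportional to $k^{-2}$. So Proposition 4.2 applies with $M=2d^2$, and $1/\alpha_0\ge d/2$. Put $B=b+5\ln M$, $K=\lceil B^2\rceil=d^{o(1)}$ and $\Lambda=\ln(d/K)$. Let $\mu$ give mass $1/k$ to the point $\ln(d/k)$, for $K\le k\le d$. Applying Lemma B.2 to the counting measure shows that $\mu$ has discrepancy $D=1/K$.

In both cases $\Lambda\sim L$ and $\liminf a\ge c$. Moreover, $\mu$ is the initial loss on $[0,\Lambda]$, in units where the total initial loss is $(1+o(1))L$. Apply Proposition 4.2 and Lemma B.5 with $z=\Lambda-\ln(6t\Lambda)/a$, and use $w_z\le1$. This gives
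$$\liminf\mathcal R(t)\ge1-\tau/c.$$

**Upper bound.** Apply Proposition 4.1 with $M$ a fixed power of $\kappa$, so that $\ln(1/\eta)\sim b$. Fix $z\in(0,1)$ with $(1-z)c<\tau$.

There is a residual polynomial $P$ of degree at most $t$ such that $|P|\le1$ on $[0,\frac32\kappa^z]$ and $|P|=o(1)$ on the rest of the spectrum of $\tilde A$. In case 1, it comes from Theorem 3.1 applied to the eigenvalues in $[\kappa^z,\kappa]$. In case 2, it is the Chebyshev polynomial for $[\kappa^z,2\kappa]$.

Put $y=L\kappa^z$. On the spectrum of $\tilde A$ we then have $P(x)^2\le o(1)+y/(x+y)$. Since
$$\frac1x\cdot\frac y{x+y}=\frac1x-\frac1{x+y},$$
the resolvent identity lets us replace $\tilde A$ by $I\otimes A$ at a relative cost $O(\eta\kappa)=o(1)$. So $\mathcal R(t)$ is at most $o(1)$ plus the average of $y/(\lambda+y)$ under the initial distribution of the loss.

Under that distribution, $\ln\lambda/L$ converges to the uniform law on $[0,1]$. The function $y/(\lambda+y)$ tends to $1$ when this variable is below $z$, and to $0$ when it is above. The average therefore tends to $z$. Letting $z$ decrease to $(1-\tau/c)_+$ completes the proof. ∎
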